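\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cOS}{\mathcal{O}_{\mathcal{S}}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\Ker}{\operatorname{Ker}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy

\title{Continuous Feedback Can Need Exponentially Many Pieces to Overcome the Affine Obstruction to Reach Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous feedback solving the Reach Control Problem (RCP) on an $n$-simplex induces a nonvanishing, inward-pointing vector field on the polytope of possible equilibria. By results of Ornik and Broucke, for $n\le 3$ such a field can be taken affine whenever it exists. We construct systems whose RCP is solved by a quadratic feedback, but on which every continuous piecewise affine field of this kind needs at least $(3/2)^{\lfloor n/5\rfloor}$ distinct affine laws. An exponential bound also holds for polynomial laws of any fixed degree $d$, on systems solved by one feedback of degree $d+1$. Conversely, if the invariance conditions are solvable and a continuous field of this kind exists, a continuous feedback with at most $32^{n+1}$ affine pieces solves the RCP. Hence, among RCPs solvable by continuous feedback, the worst-case number of pieces of such a feedback is $2^{\Theta(n)}$.
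\end{abstract}

\section{Introduction}

The Reach Control Problem (RCP) \cite{HvS04,HCvS06,RB06} is the local step in a method of control design in which the state space is triangulated and each simplex receives its own feedback. Ideally that feedback is affine. When no affine feedback works, the natural remedy is to subdivide the simplex and join several affine laws continuously. This paper determines, up to the base of an exponential, how many laws this remedy can require.

Let $\cS\subseteq\RR^n$ be an $n$-simplex with vertices $v_0,\ldots,v_n$. Write $\cF_j$ for the facet opposite $v_j$ and $h_j$ for its outward normal. On $\cS$ we are given the system
\begin{equation}\label{syst}
\dot x=Ax+Bu+a .
\end{equation}

\begin{problem}[RCP]\label{rcp}
Find a state feedback $u$ such that every closed-loop trajectory with $x(0)\in\cS$ admits $T\ge0$ and $\varepsilon>0$ for which
\begin{enumerate}[(i)]
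\item $x(t)\in\cS$ for $0\le t\le T$,
\item $x(T)\in\cF_0$,
\item $x(t)\notin\cS$ for $T<t<T+\varepsilon$.
\end{enumerate}
\end{problem}

Let $\cB$ be the image of $B$, and put
\[
\cOS=\{x\in\cS \mid Ax+a\in\cB\},\qquad
\cC(x)=\{y \mid h_j\cdot y\le0 \text{ for all } j\ge1 \text{ with } x\in\cF_j\}.
\]
If a continuous feedback solves the RCP, its closed-loop field has no zero in $\cS$ and lies in $\cC(x)$ at every $x\in\cS$ \cite{HvS04}. This has two consequences. First, the \emph{invariance conditions} are solvable: there are inputs $u_i$ with
\begin{equation}\label{inv}
Av_i+Bu_i+a\in\cC(v_i),\qquad i=0,\ldots,n .
\end{equation}
Second, the restriction of the field to $\cOS$ solves the following problem.

\begin{problem}\label{top}
Find a continuous map $f:\cOS\to\cB\setminus\{0\}$ with $f(x)\in\cC(x)$ throughout $\cOS$.
\end{problem}

There is a \emph{topological obstruction} when Problem~\ref{top} has no solution, and an \emph{affine obstruction} when it has no affine solution. Ornik and Broucke \cite{OB15} introduced the affine obstruction and determined when it occurs for $n\le3$. In each of their cases, either an affine solution exists or continuous solutions are excluded as well. So in these dimensions one affine law does whatever a continuous map can do. To measure how much of this survives for larger $n$, say that a map $f$ \emph{uses $\ell$ laws of degree $d$} if there are $\ell$ polynomial maps of degree at most $d$ such that, at each point of its domain, $f$ agrees with one of them. Nothing is assumed about the regions in which the laws apply.

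\begin{problem}\label{count}
Find the least number $\Lambda_d(n)$ with the following property. For every system on an $n$-simplex for which \eqref{inv} and Problem~\ref{top} are solvable, some solution of Problem~\ref{top} uses at most $\Lambda_d(n)$ laws of degree $d$.
\end{problem}

We prove that
\[
(3/2)^{\lfloor n/5\rfloor}\le\Lambda_1(n)\le32^{\,n+1}\qquad(n\ge5),
\]
and that $\Lambda_d(n)=2^{\Theta(n)}$ for every fixed $d\ge1$. The same bounds hold for continuous feedbacks solving the RCP itself. The systems in the lower bound are solved by a single polynomial feedback of degree $d+1$, so lowering the permitted degree by one can raise the number of laws from one to exponentially many.

Earlier work concerns the existence of feedback in a given class. Broucke \cite{Bro10} showed that affine and continuous feedback are equivalent for the RCP when $\cOS$ is a face of $\cS$. Under the same hypothesis, Broucke and Ganness \cite{BG14} used discontinuous piecewise affine feedback in cases where continuous feedback fails. The observation that, without this hypothesis, continuous feedback can do more than affine feedback is due, to our knowledge, to Helwa and Broucke \cite{HB14,HB15}. In arbitrary dimension, the affine obstruction was characterized in \cite{MOB16} and the topological obstruction in \cite{OB17}. We know of no earlier superpolynomial lower bound on the number of laws, and of no general upper bound depending on $n$ alone.

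Section~\ref{prel} fixes coordinates and collects four lemmas. Section~\ref{lower} proves the lower bound, using only the first two of them. Section~\ref{upper} proves the upper bound.

\section{Preliminaries}\label{prel}

Put $N=n+1$, and let $e_0,\ldots,e_n$ be the standard basis of $\RR^N$. We record a state by its barycentric coordinates, so that $\cS=\{x\in\RR^N_+\mid\sum_jx_j=1\}$. We record a velocity $\sum_{j\ge1}y_j(v_j-v_0)$ as $(0,y_1,\ldots,y_n)$. A closed-loop field $f$ thus has $f_0=0$ by convention, and its trajectories obey
\[
\dot x_j=f_j(x)\quad(j\ge1),\qquad x_0=1-x_1-\cdots-x_n .
\]
A velocity $y$ lies in $\cC(x)$ exactly when $y_j\ge0$ for every $j$ with $x_j=0$. Inequalities between vectors are coordinatewise. We write $I(x)=\{j\mid x_j\ne0\}$, and $\RR^I=\{x\mid I(x)\subseteq I\}$.

The first lemma is a standard form of Brouwer's theorem. It plays the role that Sperner's lemma plays in \cite{Bro10,OB15}.

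\begin{lemma}\label{eig}
Let $\Delta=\{x\in\RR^l_+\mid\sum_jx_j=c\}$ with $c>0$. Let $G:\Delta\to\RR^l$ be continuous, with $G_j(x)\ge0$ whenever $x_j=0$. Then $G(x)=\mu x$ for some $x\in\Delta$ and $\mu\in\RR$.
\end{lemma}
\begin{proof}
The vector $H(x)=G(x)-c^{-1}\big(\sum_jG_j(x)\big)x$ lies in the tangent cone of $\Delta$ at $x$. The map sending $x$ to the point of $\Delta$ nearest to $x+H(x)$ has a fixed point. There $H(x)$ also lies in the normal cone, so $H(x)=0$.
\end{proof}

Call a trajectory \emph{trapped} if it stays in $\cS$ for all $t\ge0$. A piecewise affine feedback on $\cS$ will be extended to the whole state space by composing it with the nearest-point projection onto $\cS$, which is continuous and piecewise affine.

\begin{lemma}\label{exit}
Let $u$ be polynomial, or continuous and affine on each of finitely many polytopes covering $\cS$. If the closed-loop field lies in $\cC(x)$ at every $x\in\cS$ and has no trapped trajectory, then $u$ solves the RCP.
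\end{lemma}
\begin{proof}
Let $T$ be the largest time with $x([0,T])\subseteq\cS$. The field is locally Lipschitz, and on $\cS\setminus\cF_0$ it lies in the tangent cone of $\cS$. By Nagumo's theorem, $x(T)\in\cF_0$.

The trajectory is analytic on some interval $[T,T+\varepsilon]$. This is clear for polynomial $u$. In the other case it follows from the non-Zeno theorem of \cite{TC11}: if a continuous field on $\RR^n$ is affine on each cell of a finite polyhedral subdivision, then from any given time each trajectory stays in a single cell for a positive time. Some barycentric coordinate is negative at a sequence of times decreasing to $T$. By analyticity, it is negative on a whole interval $(T,T+\varepsilon')$.
\end{proof}

The next two lemmas select a point from a polytope that depends on a parameter. A map on a convex set that is linear on each member of a finite closed convex cover is Lipschitz, so both selections are Lipschitz. The first is classical in parametric linear programming; compare \cite{WW69}.

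\begin{lemma}\label{lp}
Let $E$ be a linear map on $\RR^l$ with $\Ker E\cap\RR^l_+=\Zero$, and let $c\in\RR^l$. One can choose a maximizer $\zeta(\eta)$ of $c\cdot\zeta$ over $\{\zeta\ge0\mid E\zeta=\eta\}$ so that $\zeta(\cdot)$ is linear on each of at most $2^l$ polyhedral cones covering $E(\RR^l_+)$.
\end{lemma}
\begin{proof}
The feasible sets are compact. Let $\zeta(\eta)$ maximize $(c\cdot\zeta,\zeta_1,\ldots,\zeta_l)$ lexicographically. A point $\zeta\ge0$ is selected for $\eta=E\zeta$ exactly when no $h\in\Ker E$ that is nonnegative outside $I(\zeta)$ makes $(c\cdot h,h_1,\ldots,h_l)$ lexicographically positive. This condition depends only on $I(\zeta)$ and passes to its subsets. So the selected points form a union of faces $\RR^I_+$. The map $E$ is injective on each such face, hence on its span, and $\zeta(\cdot)$ is the inverse of $E|_{\RR^I}$ on $E(\RR^I_+)$.
\end{proof}

The second selection has the largest possible support. It is the lexicographic max-min point, which underlies the nucleolus \cite{Sch69}, and \eqref{bal} below is a form of Kohlberg's criterion \cite{Koh71}. The set $X$ in the proof is the nonnegative part of a positive Bergman fan \cite{AKW06}. The description of Bergman fans by a basis and a choice function comes from \cite{FS05,Rin13}. We prove directly all that we need.

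\begin{lemma}\label{nuc}
Suppose $\cB\cap\RR^N_+=\Zero$, and put $Q(p)=(p+\cB)\cap\RR^N_+$ for $p\in\RR^N_+$. One can choose $\nu(p)\in Q(p)$ so that
\begin{enumerate}[(i)]
\item $I(x')\subseteq I(\nu(p))$ for all $x'\in Q(p)$,
\item $\nu$ is linear on each of at most $4^N$ polyhedral cones covering $\RR^N_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\dim\cB$; we may assume $m\ge1$. Every nonzero $b\in\cB$ has entries of both signs. Let $X$ be the closed set of all $x\ge0$ such that
\begin{equation}\label{bal}
\min_{j:\,b_j>0}x_j=\min_{j:\,b_j<0}x_j\qquad\text{for all } b\in\cB\setminus\{0\}.
\end{equation}

We first show that $X$ meets the compact set $Q(p)$ exactly once. Take $x\in Q(p)$ whose coordinates, sorted increasingly, form a lexicographically largest list. Suppose that for some $b$ the left side of \eqref{bal} has a value $\theta$ smaller than the right side. For small $\varepsilon>0$, the point $x+\varepsilon b$ lies in $Q(p)$. Passing to it leaves the coordinates below $\theta$ unchanged and keeps those above $\theta$ above $\theta$. Among the coordinates equal to $\theta$, it raises at least one and lowers none. This contradicts the choice of $x$. The same applies to $-b$, so $x\in X$.

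If $x'\ne x$ also belonged to $X\cap Q(p)$, then $b=x'-x$ would give
\[
\min_{b_j>0}x_j<\min_{b_j>0}x'_j=\min_{b_j<0}x'_j<\min_{b_j<0}x_j ,
\]
contrary to \eqref{bal}. Define $\nu(p)=x$. If some $x'\in Q(p)$ had $x'_j>0=x_j$, then for $b=x'-x$ the left side of \eqref{bal} would be zero and the right side positive. This proves (i).

For (ii), consider the finitely many subspaces $W$ defined by equations of the form $y_i=y_j$. Call $p$ \emph{generic} if it belongs to none of the proper subspaces of the form $W+\cB$. Generic points are dense in $\RR^N_+$.

Let $p$ be generic and $x=\nu(p)$. Order the indices by increasing $x_j$, and put a basis of $\cB$ in reduced echelon form with respect to this order. We obtain a set $J$ of $m$ pivots and a basis $(b^j)_{j\in J}$ such that $b^j_j=1$, the set $D_j=I(b^j)\setminus\{j\}$ is disjoint from $J$, and $x_j\le x_i$ for $i\in D_j$. By \eqref{bal}, there is $\iota(j)\in D_j$ with $b^j_{\iota(j)}<0$ and $x_{\iota(j)}=x_j$. So $x$ belongs to the cone
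\[
\Gamma=\Gamma(J,\iota)=\{y\ge0\mid y_j=y_{\iota(j)}\le y_i\text{ for all } j\in J,\ i\in D_j\}.
\]
This cone lies in the subspace $W=\{y\mid y_j=y_{\iota(j)},\ j\in J\}$, of dimension $N-m$. Genericity implies that $W\oplus\cB=\RR^N$ and that the coordinates $x_i$, $i\notin J$, are pairwise distinct.

We claim that $\Gamma\subseteq X$. The points $y\in\Gamma$ with distinct coordinates outside $J$ are dense in $\Gamma$, as one sees by adding small multiples of $x$. Take such a $y$, and let $b=\sum_jc_jb^j\ne0$. Let $\theta=\min\{y_j\mid j\in J,\ c_j\ne0\}$, and let $J'$ be the set of indices attaining this minimum. Then $y_i\ge\theta$ for all $i\in I(b)$, so it suffices to find both signs of $b$ at indices where $y$ equals $\theta$. This is immediate if the numbers $b_j=c_j$, $j\in J'$, take both signs. Suppose they have a common sign. By distinctness, all $j\in J'$ have the same $\iota(j)=i$. Any $j$ with $c_j\ne0$ and $i\in D_j$ satisfies $y_j\le y_i=\theta$, so it lies in $J'$. Therefore $b_i=\sum_{j\in J'}c_jb^j_i$ has the opposite sign. The claim follows.

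Thus, on the cone $(\Gamma+\cB)\cap\RR^N_+$, the map $\nu$ is the projection onto $W$ along $\cB$. These finitely many closed cones contain all generic points, so they cover $\RR^N_+$.

It remains to count them. The set $J$ determines the vectors $b^j$ and the sets $D_j$. Since $\iota(j)$ is the unique minimizer of $x$ on $D_j$, every other choice of elements $\iota'(j)\in D_j$ has $\sum_jx_{\iota'(j)}>\sum_jx_{\iota(j)}$. So $\iota$ is determined by $J$ and the multiset of its values, which consists of $m$ elements from a set of size $N-m$. The number of cones is therefore at most $\binom Nm\binom{N-1}{m}\le4^N$.
\end{proof}

\section{Lower Bound}\label{lower}

We build a system from $k$ blocks. A solution of Problem~\ref{top} need only be nonzero in one block at each point, and its value in one block may depend on all the others, so lower bounds for single blocks do not simply multiply. We will show that continuity nevertheless forces exponentially many vanishing patterns, and that one law accounts for only an exponentially small fraction of them.

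\subsection{The system}

Fix $d,k\ge1$ and $n\ge(2d+3)k$, and put $s=d+1$. Name the coordinates $x_1,\ldots,x_n$ as follows. Block $r\in\{1,\ldots,k\}$ has states $p_{r1},\ldots,p_{rs}$, $q_{r1},\ldots,q_{rs}$ and $w_r$. Any remaining states are called $z_l$. Block $r$ has inputs $\varphi_r$ and $\psi_{r1},\ldots,\psi_{r,s-1}$, and $\psi_{rs}$ is defined by $\sum_{i=1}^s\psi_{ri}=0$. With $x_0=1-\sum_{j\ge1}x_j$, the system is
\begin{equation}\label{ex}
\dot p_{ri}=\psi_{ri}+2w_r+x_0,\qquad
\dot q_{ri}=p_{ri}-q_{ri}-\varphi_r,\qquad
\dot w_r=\varphi_r,\qquad
\dot z_l=-z_l .
\end{equation}
Write $\bar p_r=\frac1s\sum_ip_{ri}$.

\begin{lemma}\label{poly}
The RCP for \eqref{ex} is solved by the feedback
\[
\psi_{ri}=\bar p_r-p_{ri},\qquad\varphi_r=q_{r1}q_{r2}\cdots q_{rs},
\]
which has degree $d+1$. If $n=(2d+3)k$, the pair $(A,B)$ is controllable.
\end{lemma}
\begin{proof}
Under this feedback, each right side of \eqref{ex} is nonnegative at the points of $\cS$ where the corresponding state is zero. By Lemma~\ref{exit}, it suffices to exclude a trapped trajectory. Along one,
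\[
\frac{d}{dt}\sum_{r,i}p_{ri}=s\sum_r(2w_r+x_0)\ge0 .
\]
By LaSalle's principle, $w=0$ and $x_0=0$ on its $\omega$-limit set $\Omega$, and clearly $z=0$ there. As $\Omega$ is invariant, $\varphi=\dot w=0$ on $\Omega$. A trajectory in $\Omega$ therefore obeys $\dot p_{ri}=\bar p_r-p_{ri}$ and $\dot q_{ri}=p_{ri}-q_{ri}$, and converges to a point of $\Omega$ with $p_{ri}=q_{ri}=\bar p_r$. At that point $\bar p_r^{\,s}=\varphi_r=0$ for all $r$. So all its barycentric coordinates vanish, which is impossible.

For controllability we apply the Hautus test. Let $\xi$ be a complex row vector with $\xi B=0$ and $\xi A=\mu\xi$. By the first equation, its entries at $p_{ri}$, $q_{ri}$, $w_r$ have the form $\alpha_r$, $\beta_{ri}$, $\sum_i\beta_{ri}$. Put $\alpha=\sum_r\alpha_r$. The second equation shows that $\beta_{ri}=\beta_r$ is independent of $i$, and that
\[
\beta_r-s\alpha=\mu\alpha_r,\qquad-\beta_r-s\alpha=\mu\beta_r,\qquad2\alpha_r-\alpha=\mu\beta_r .
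\]
If $\alpha\ne0$, normalize $\alpha=1$, put $\beta=\sum_r\beta_r$, and sum over $r$. This gives $\beta=k-2-ks\le-3$, $\mu=\beta-ks\le-5$ and $\mu\beta=2-k$, a contradiction. So $\alpha=0$. Now $\alpha_r\ne0$ would force both $\mu^2=2$ and $\mu=-1$. Hence all $\alpha_r$ and $\beta_r$ vanish, and $\xi=0$.
\end{proof}

For \eqref{ex} we have
\[
\cOS=\{x\in\cS\mid p=q,\ w=0,\ z=0,\ x_0=0\},
\]
which we identify with the simplex $\{p\ge0\mid\sum_{r,i}p_{ri}=1/2\}$. For the rest of this section, let $f$ be any solution of Problem~\ref{top}. As $f$ takes values in $\cB$, its components at $p_{ri}$, $q_{ri}$, $w_r$ can be written as $\psi_{ri}(p)$, $-\varphi_r(p)$, $\varphi_r(p)$, where $\sum_i\psi_{ri}=0$. The condition $f(x)\in\cC(x)$ becomes
\begin{equation}\label{cond}
\varphi_r\ge0\ \text{ everywhere},\qquad\quad\psi_{ri}\ge0\ \text{ and }\ \varphi_r=0\ \text{ wherever } p_{ri}=0 .
\end{equation}

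\subsection{Vanishing patterns}

\begin{lemma}\label{all}
For every nonempty $R\subseteq\{1,\ldots,k\}$ there is $p\in\cOS$, zero in all blocks outside $R$, such that $\varphi_r(p)>0$ for every $r\in R$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the face of $\cOS$ on which the blocks outside $R$ are zero. For $r\notin R$, \eqref{cond} and $\sum_i\psi_{ri}=0$ give $\varphi_r=\psi_{ri}=0$ on $\Delta$. Put $\Phi=\max_{r\in R}\varphi_r$ and
\[
G_{ri}=\psi_{ri}+\Phi-\varphi_r\qquad(r\in R).
\]
By \eqref{cond}, Lemma~\ref{eig} applies, so $G(p)=\mu p$ at some $p\in\Delta$. Averaging over $i$ gives
\[
\Phi-\varphi_r=\mu\bar p_r\qquad(r\in R).
\]
Some $r\in R$ has both $\varphi_r=\Phi$ and $\bar p_r>0$. Indeed, if $\Phi>0$, any maximizing $r$ will do by \eqref{cond}, and if $\Phi=0$, any nonzero block will do. Hence $\mu=0$. It follows that $\varphi_r=\Phi$ for all $r\in R$ and that $\psi=0$. Since $f(p)\ne0$, we have $\Phi>0$.
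\end{proof}

A \emph{pattern} is a word $\sigma\in\{0,1,\ldots,s\}^k$. It determines the nonempty face
\[
\Delta_\sigma=\{p\in\cOS\mid p_{r\sigma_r}=0\text{ for every } r \text{ with }\sigma_r\ne0\}.
\]
A nonzero letter $\sigma_r$ \emph{kills} every monomial containing the variable $p_{r\sigma_r}$. A monomial \emph{survives} $\sigma$ if no letter kills it. A homogeneous polynomial in $p$ vanishes on $\Delta_\sigma$ exactly when none of its monomials survives. We say that a tuple $L=(L_1,\ldots,L_k)$ of forms of degree $d$, some possibly zero, \emph{fits} $\sigma$ if, for every $r$,
\begin{equation}\label{fit}
L_r\text{ has a monomial surviving }\sigma\quad\Longleftrightarrow\quad\sigma_r=0 .
\end{equation}
Since $2\sum p_{ri}=1$ on $\cOS$, a polynomial of degree at most $d$ agrees there with a form of degree $d$ in $p$. In this way, the components at $w_1,\ldots,w_k$ of each law define a tuple $L$.

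\begin{lemma}\label{cover}
If $f$ uses finitely many laws of degree $d$, then every pattern is fitted by the tuple of one of these laws.
\end{lemma}
\begin{proof}
Let $R=\{r\mid\sigma_r=0\}$. The set $U=\{p\in\Delta_\sigma\mid\varphi_r(p)>0\text{ for all } r\in R\}$ is open in $\Delta_\sigma$. It is nonempty, trivially if $R=\emptyset$ and by Lemma~\ref{all} otherwise. Each law agrees with $f$ on a closed set, and finitely many such sets cover $U$. So one law agrees with $f$ on a nonempty open subset $U'$ of $U$. Let $L$ be its tuple. For $r\in R$, the form $L_r$ is positive on $U'$. For $r\notin R$, it vanishes on $U'$ by \eqref{cond}, and hence on all of $\Delta_\sigma$.
\end{proof}

We now fix a tuple $L$ and bound the fraction of patterns that it fits.

\subsubsection{$d=1$}

Here \eqref{fit} says that $\sigma_r\ne0$ exactly when $\sigma_j=i$ for every variable $p_{ji}$ occurring in $L_r$. Draw an arc $r\to j$ if $L_r$ contains a variable of block $j$; loops are allowed. Order the strongly connected components so that every arc leaving a component ends in an earlier one. We choose the letters of a fitted pattern one component at a time.

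If the component is a single vertex $r$ without a loop, the earlier letters decide whether $\sigma_r=0$. This leaves at most two values for $\sigma_r$.

In any other component, each vertex $j$ has a variable $p_{j,i(j)}$ occurring in some $L_r$ with $r$ in the same component. If one letter in the component is nonzero, then following the arcs shows that all are nonzero, and then $\sigma_j=i(j)$ for each $j$. Otherwise all are zero. Again there are at most two choices.

Thus $L$ fits at most $2^k$ of the $3^k$ patterns.

\subsubsection{$d\ge2$}

Choose the letters of $\sigma$ independently and uniformly among their $d+2$ values, and reveal them in rounds. At the start of a round, take the first block $r$ whose letter is still hidden.

Suppose that every monomial of $L_r$ has been killed by a revealed letter. Then reveal $\sigma_r$. With probability $1/(d+2)$ it is $0$, and \eqref{fit} fails.

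Otherwise, choose a monomial of $L_r$ that has not been killed. Reveal $\sigma_r$ and the hidden letters of all blocks occurring in this monomial. Let $j\le d$ be the number of its distinct variables from block $r$. With probability $(d+1-j)/(d+2)$, the letter $\sigma_r$ is nonzero and does not kill it. It has at most $d-j$ other variables. So, independently, with probability at least $1-(d-j)/(d+2)$, no other letter kills it. If both events occur, \eqref{fit} fails. This has probability at least
\[
\frac{(d+1-j)(j+2)}{(d+2)^2}\ge\frac1{d+2}.
\]

Whatever has been revealed before, each round thus exhibits a failure of \eqref{fit} with probability at least $1/(d+2)$. A round reveals at most $d+1$ letters, so $\lceil k/(d+1)\rceil$ rounds can always be played. The fraction of patterns fitted by $L$ is therefore at most $\big(\frac{d+1}{d+2}\big)^{k/(d+1)}$.

\medskip
Put
\[
\gamma_1=\frac32,\qquad\gamma_d=\Big(\frac{d+2}{d+1}\Big)^{1/(d+1)}\quad(d\ge2).
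\]
In both cases, one tuple fits at most a fraction $\gamma_d^{-k}$ of the patterns. Together with Lemmas~\ref{poly} and~\ref{cover}, this proves our main result.

\begin{theorem}\label{low}
Let $d,k\ge1$ and $n\ge(2d+3)k$. The RCP for system \eqref{ex} is solved by a polynomial feedback of degree $d+1$. However, no solution of Problem~\ref{top} for this system, and hence no continuous feedback solving its RCP, uses fewer than $\gamma_d^{\,k}$ laws of degree $d$. The system is controllable when $n=(2d+3)k$.
\end{theorem}

\begin{remark}
The proof of Lemma~\ref{poly} also works with $\varphi_r=\min_iq_{ri}$. So for $d=1$, the least number of laws for \eqref{ex} lies between $(3/2)^k$ and $2^k$. The lower bound depends on continuity. Two affine laws meet all the other requirements of Problem~\ref{top}: use $\psi_{ri}=\bar p_r-p_{ri}$, $\varphi=0$ wherever this is a nonzero vector, and $\psi=0$, $\varphi_r=\bar p_r$ elsewhere.
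\end{remark}

\section{Upper Bound}\label{upper}

In this section, \eqref{syst} is any system for which \eqref{inv} and Problem~\ref{top} are solvable. Let $M$ be the $N\times N$ matrix whose columns are the velocities in \eqref{inv}. Its row $0$ is zero, and its off-diagonal entries are nonnegative. The velocities available at $x\in\cS$ form the set $Mx+\cB$, and $\cOS=\{x\in\cS\mid Mx\in\cB\}$.

We will construct a field with $f(x)\in Mx+\cB$. Applying a linear right inverse of $B$ on $\cB$ to $f(x)-Ax-a$ then gives a feedback that is affine wherever $f$ is.

\subsection{$\cB\cap\RR^N_+\ne\Zero$}

Take $b\in\cB\cap\RR^N_+$ with some $b_j>0$. For large $c$, the affine field $f(x)=Mx+cb$ lies in $\cC(x)$ and has $f_j\ge1$ on $\cS$. By Lemma~\ref{exit}, one affine law solves the RCP.

\subsection{$\cB\cap\RR^N_+=\Zero$}

Let $I\subseteq\{0,\ldots,n\}$ be nonempty.
\begin{itemize}
\item $I$ is \emph{sealed} if $M\RR^I\subseteq\RR^I$ and every $b\in\cB$ that is nonnegative outside $I$ belongs to $\RR^I$.
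\item $I$ is \emph{expanding} if there are $z\in\RR^I_+\setminus\{0\}$, $y\in Mz+\cB$ and $\delta>0$ with $y\ge\delta z$.
\item A \emph{conservation vector} for $I$ is a nonzero $\xi\in\RR^I_+$ orthogonal to both $M\RR^I$ and $\cB\cap\RR^I$.
\end{itemize}
Note that $e_0$ is a conservation vector whenever $0\in I$. Solvability of Problem~\ref{top} enters only through the next lemma. Its proof uses a perturbation familiar from Perron--Frobenius theory.

\begin{lemma}\label{nec}
Every sealed set that has a conservation vector is expanding.
\end{lemma}
\begin{proof}
Extend a solution of Problem~\ref{top} by positive homogeneity to a continuous map $\hat f$ on $\{z\ge0\mid Mz\in\cB\}$, with $\hat f(0)=0$. For $x\in\cS$, maximize $\sum_jz_j$ subject to $z+\rho=x$, $Mz\in\cB$ and $z,\rho\ge0$. Lemma~\ref{lp} gives a maximizer depending continuously on $x$. Put
\[
G(x)=\hat f(z(x))+M\rho(x).
\]
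Then $G$ is continuous and $G(x)\in Mx+\cB$. If $x_j=0$, then $z_j=\rho_j=0$, so $G_j(x)\ge0$. Moreover $G$ has no zero: on $\cOS$ we have $z(x)=x$ and $G=\hat f$, and elsewhere $Mx\notin\cB$.

Let $I$ be sealed, with conservation vector $\xi$. For $x\in\cS\cap\RR^I$, the vector $G(x)-Mx\in\cB$ is nonnegative outside $I$, so it lies in $\RR^I$. Hence $G(x)\in\RR^I$ and $\xi\cdot G(x)=0$. For each $\varepsilon>0$, Lemma~\ref{eig} gives $x^\varepsilon\in\cS\cap\RR^I$ with
\[
G(x^\varepsilon)+\varepsilon\xi=\mu_\varepsilon x^\varepsilon .
\]
The inner product with $\xi$ shows that $\mu_\varepsilon>0$, and the sum of the coordinates shows that $\mu_\varepsilon$ stays bounded as $\varepsilon\to0$. Along a subsequence we obtain $G(x)=\mu x$ with $x\in\cS\cap\RR^I$ and $\mu\ge0$. As $G$ has no zero, $\mu>0$. So $I$ is expanding.
\end{proof}

The field will split the state into a largest part that can be made to grow and a remainder, which it spreads over as many coordinates as possible.

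Choose $\tau>0$ so small that $P=\mathrm{Id}+\tau M$ is nonnegative with positive diagonal. With $\nu$ from Lemma~\ref{nuc}, define $g(\rho)=(\nu(P\rho)-\rho)/\tau$ for $\rho\ge0$. Then
\begin{equation}\label{g}
g(\rho)\in M\rho+\cB,\qquad g(\rho)\ge-\rho/\tau .
\end{equation}
Next fix one $\delta>0$ that serves for all the finitely many expanding sets. For $x\in\RR^N_+$, let
\begin{equation}\label{V}
V(x)=\max\Big\{\sum_jz_j\ \Big|\ z+\rho=x,\ \ \delta z+w\in Mz+\cB,\ \ z,\rho,w\in\RR^N_+\Big\}.
\end{equation}
The triple $(0,x,0)$ is feasible. For $x=0$ it is the only feasible triple, because $\cB\cap\RR^N_+=\Zero$. So Lemma~\ref{lp} applies with $l=3N$, and gives a maximizer $(z(x),\rho(x),w(x))$ that is linear on each of at most $8^N$ polyhedral cones. In particular $V$ is Lipschitz. Coordinate $0$ of the second constraint forces $z_0=0$, so $V$ does not depend on $x_0$. By scaling, $V(x)>0$ whenever $I(x)$ is expanding.

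Define
\begin{equation}\label{f}
f(x)=\delta z(x)+w(x)+g(\rho(x)).
\end{equation}
By \eqref{g} and \eqref{V}, $f(x)\in(Mx+\cB)\cap\cC(x)$ on $\cS$. Intersect each of the $8^N$ cones with the preimages, under $x\mapsto P\rho(x)$, of the $4^N$ cones of Lemma~\ref{nuc}. This shows that $f$ is continuous and is affine on each of at most $32^N$ polytopes covering $\cS$.

In the next proof, $V$ serves as a flow function in the spirit of \cite{HB15} on the set where it is positive. Lemma~\ref{nec} deals with the set where it vanishes.

\begin{lemma}\label{free}
The field \eqref{f} has no trapped trajectory.
\end{lemma}
\begin{proof}
Let $x(t)$ be a trapped trajectory.

First, we show that $V(x(t))\equiv0$. For $0\le h\le\tau$, \eqref{g} gives $x+hf(x)\ge(1+h\delta)z(x)$. Scaling $z(x)$ and $w(x)$ by $1+h\delta$ in \eqref{V}, we find
\[
V(x+hf(x))\ge(1+h\delta)V(x).
\]
Since $V$ is Lipschitz and independent of $x_0$, it follows that $\frac{d}{dt}V(x(t))\ge\delta V(x(t))$ almost everywhere. But $0\le V\le1$ on $\cS$, so $V(x(t))\equiv0$. Therefore $I(x(t))$ is never expanding. Also $z=0$ and $w\in\cB\cap\RR^N_+=\Zero$ along the trajectory, so $f=g$ there.

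Second, fix $t>0$, and write $x=x(t)$ and $I=I(x)$. We show that $I$ is sealed. For $j\notin I$ we have $g_j(x)=0$: this is automatic for $j=0$, and for $j\ge1$ the differentiable function $x_j(\cdot)$ has a minimum at $t$. Hence $\nu(Px)=x+\tau g(x)\in\RR^I$, and Lemma~\ref{nuc}(i) gives $Q(Px)\subseteq\RR^I$. In particular $Px\in\RR^I$. As $P\ge0$ and $x$ is positive on $I$, this implies $M\RR^I\subseteq\RR^I$. Further, $Px$ is positive on $I$. So if $b\in\cB$ is nonnegative outside $I$, then $Px+\varepsilon b\in Q(Px)$ for small $\varepsilon>0$, whence $b\in\RR^I$.

By Lemma~\ref{nec}, the set $I(x(t))$ has no conservation vector for any $t>0$. In particular $x_0(t)=0$. For $j\ge1$ we have $\dot x_j\ge-x_j/\tau$, so a positive coordinate stays positive. Thus $I(x(t))$ is eventually constant.

Third, among all trapped trajectories choose one whose eventual support $I$ has the fewest elements. The convex cone $M\RR^I_++(\cB\cap\RR^I)\subseteq\RR^I$ contains no vector $Mz+b$ that is positive on all of $I$. Indeed, such a vector would have $z\ne0$, because $\cB\cap\RR^N_+=\Zero$, and it would make $I$ expanding. Separating this cone from the open orthant of $\RR^I$ gives a nonzero $\xi\in\RR^I_+$ with
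\[
\xi\perp\cB\cap\RR^I,\qquad\xi\cdot Me_i\le0\quad(i\in I).
\]
As $\xi$ is not a conservation vector, $\xi\cdot Me_i<0$ for some $i\in I$. For large $t$ we have $g(x)-Mx\in\cB\cap\RR^I$, and so
\[
\frac{d}{dt}\,\xi\cdot x=\xi\cdot Mx\le(\xi\cdot Me_i)\,x_i .
\]
Hence $x_i(t)$ is integrable. Being Lipschitz, it tends to zero. The $\omega$-limit set of the trajectory is then a nonempty invariant subset of $\cS\cap\RR^{I\setminus\{i\}}$. It contains a trapped trajectory with smaller eventual support, a contradiction.
\end{proof}

By Lemma~\ref{exit}, the two cases together give the following.

\begin{theorem}\label{up}
Suppose that the invariance conditions \eqref{inv} and Problem~\ref{top} are solvable. Then the RCP is solved by a continuous feedback that is affine on each of at most $32^{\,n+1}$ polytopes covering $\cS$.
\end{theorem}

\begin{remark}
Exponentially many laws can be needed only when some inequality in \eqref{inv} is forced to be an equality. If, under the hypotheses of Theorem~\ref{up}, all of them can be made strict, then $n$ laws suffice.

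To see this, assume $\cB\cap\RR^N_+=\Zero$ and build $M$ from a strict solution. The full index set is sealed and contains $0$, so it is expanding by Lemma~\ref{nec}. Take the corresponding $z,y,\delta$, and note that $z_0=0$. Put $\theta(x)=\min_{j\in I(z)}x_j/z_j$ and $f(x)=\theta(x)y+M(x-\theta(x)z)$. Then $x+hf(x)\ge(1+h\delta)\theta(x)z$ for $0\le h\le\tau$. So $f(x)\in\cC(x)$, and $\theta$ vanishes along any trapped trajectory, as $V$ did. At any $t>0$, such a trajectory has $x_j=0$ for some $j\ge1$, while $\dot x_j=(Mx)_j>0$. This is impossible.
\end{remark}

We can now answer Problem~\ref{count}, up to the base of the exponential.

\begin{corollary}\label{main}
For all $d\ge1$ and $n\ge2d+3$,
\[
\gamma_d^{\lfloor n/(2d+3)\rfloor}\le\Lambda_d(n)\le32^{\,n+1}.
\]
The same bounds hold for the number of laws of degree $d$ that a continuous feedback needs to solve the RCP, in the worst case over all systems on $n$-simplices whose RCP is solvable by continuous feedback. For fixed $d$, both quantities are $2^{\Theta(n)}$.
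\end{corollary}
\begin{proof}
If a continuous feedback solves the RCP, then \eqref{inv} is solvable, and the closed-loop field restricts to a solution of Problem~\ref{top} with no more laws than the feedback. Both upper bounds therefore follow from Theorem~\ref{up}. Both lower bounds follow from Theorem~\ref{low} with $k=\lfloor n/(2d+3)\rfloor$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKW06} F.~Ardila, C.~Klivans and L.~Williams. The positive Bergman complex of an oriented matroid. \emph{European J. Combin.} 27, 2006.

\bibitem{Bro10} M.~E. Broucke. Reach control on simplices by continuous state feedback. \emph{SIAM J. Control Optim.} 48, 2010.

\bibitem{BG14} M.~E. Broucke and M.~Ganness. Reach control on simplices by piecewise affine feedback. \emph{SIAM J. Control Optim.} 52, 2014. arXiv:1212.6450.

\bibitem{FS05} E.~M. Feichtner and B.~Sturmfels. Matroid polytopes, nested sets and Bergman fans. \emph{Port. Math.} 62, 2005. arXiv:math/0411260.

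\bibitem{HCvS06} L.~C. G. J.~M. Habets, P.~J. Collins and J.~H. van Schuppen. Reachability and control synthesis for piecewise-affine hybrid systems on simplices. \emph{IEEE Trans. Automat. Control} 51, 2006.

\bibitem{HvS04} L.~C. G. J.~M. Habets and J.~H. van Schuppen. A control problem for affine dynamical systems on a full-dimensional polytope. \emph{Automatica} 40, 2004.

\bibitem{HB14} M.~K. Helwa and M.~E. Broucke. Reach control of single-input systems on simplices using multi-affine feedback. In \emph{Proc. Int. Symp. on Mathematical Theory of Networks and Systems}, 2014.

\bibitem{HB15} M.~K. Helwa and M.~E. Broucke. Flow functions, control flow functions, and the reach control problem. \emph{Automatica} 55, 2015.

\bibitem{Koh71} E.~Kohlberg. On the nucleolus of a characteristic function game. \emph{SIAM J. Appl. Math.} 20, 1971.

\bibitem{MOB16} M.~Moarref, M.~Ornik and M.~E. Broucke. An obstruction to solvability of the reach control problem using affine feedback. \emph{Automatica} 71, 2016.

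\bibitem{OB15} M.~Ornik and M.~E. Broucke. Some results on an affine obstruction to reach control. arXiv:1507.02957, 2015.

\bibitem{OB17} M.~Ornik and M.~E. Broucke. Characterization of a topological obstruction to reach control by continuous state feedback. \emph{Math. Control Signals Systems} 29, 2017.

\bibitem{Rin13} F.~Rinc\'on. Computing tropical linear spaces. \emph{J. Symbolic Comput.} 51, 2013. arXiv:1109.4130.

\bibitem{RB06} B.~Roszak and M.~E. Broucke. Necessary and sufficient conditions for reachability on a simplex. \emph{Automatica} 42, 2006.

\bibitem{Sch69} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM J. Appl. Math.} 17, 1969.

\bibitem{TC11} L.~Q. Thuan and M.~K. Camlibel. Continuous piecewise affine dynamical systems do not exhibit Zeno behavior. \emph{IEEE Trans. Automat. Control} 56, 2011.

\bibitem{WW69} D.~W. Walkup and R.~J.-B. Wets. Lifting projections of convex polyhedra. \emph{Pacific J. Math.} 28, 1969.

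\end{thebibliography}

\end{document}
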